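# Explanation-Augmented Hyperplanes: Optimal Worst-Case Error from Perfect and Imperfect Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well a linear classifier can be learned when each training example comes with an explanation that masks its unimportant features. Suppose the examples have radius $R$ and the masked examples have radius $R_V$. Suppose also that the target has margin $\gamma$ on the masked examples, and that restoring any of the masked features changes its score by at most $\kappa\gamma$. For $m$ examples, put $N=m\gamma^2/R_V^2$. When $R$ and the dimension are unrestricted, $0<\kappa<1$ is fixed, and $R_V/\gamma$ stays away from 1, the optimal worst-case expected error is asymptotic to $\ln\frac1{1-\kappa}\big/\ln N$. The lower bound holds even if the target satisfies the parallel constraints of Sun and DeJong exactly. For $0\le\kappa\le1/2$, $R_V\ge4\gamma$, $R\ge20R_V$ and $N\ge1$, we find the optimal error up to absolute constants. A vote of hyperplanes achieves error $O_\kappa(1/N)$, so requiring a single hyperplane can cost exponentially many examples.

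## 1. Introduction

An expert who labels an example can often say which of its features matter. The Explanation-Augmented SVM (EA-SVM) of Sun and DeJong (2005) sets the other features to zero, turning the example $x$ into an *explained example* $v$. It then seeks a hyperplane that obeys the *parallel constraint* $w\cdot x=w\cdot v$. Their analysis replaces the radius $R$ in the usual margin bound by the radius $R_V$ of the explained examples. Up to logarithms, this predicts error $1/N$, where $N=m\gamma^2/R_V^2$, however large $R$ may be.

Test examples, however, come without explanations, and this creates two dangers. A dense weight vector uses many features whose irrelevance has not yet been revealed, and any of them may take a huge value. A sparse weight vector avoids most of these, but it cannot average out the noise in the features it keeps. A hyperplane must compromise between the two.

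The main contribution of this paper is the exact cost of that compromise. We measure the imperfection of explanations by their *leak* $\kappa$, the fraction of the margin that masked features can contribute to the target's score. We allow any learning algorithm whose output is a hyperplane in the space where the masks act. Error is expected error, in the worst case over distributions and dimensions. There are three conclusions.

1. For fixed $0<\kappa<1$, unrestricted $R$, and $R_V/\gamma$ bounded away from 1, the optimal error as $N\to\infty$ is
$$(1+o(1))\,\frac{\ln\frac1{1-\kappa}}{\ln N}.$$
This remains true when the target obeys every parallel constraint (Theorem 2).

2. For $0\le\kappa\le1/2$, $R_V\ge4\gamma$, $R\ge20R_V$ and $N\ge1$, the optimal error has order
$$\min\Big\{\frac{R^2}{\gamma^2m},\ \frac{\kappa}{\ln(1+\kappa\sqrt N)}\Big\}.$$
At $\kappa=0$ the second term is $1/\sqrt N$ (Theorem 3).

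3. These limits are due to linearity. For every fixed $\kappa<1$, a vote of our learner's hyperplanes has error $O(1/N)$ (Corollary 4).

Zaidan et al. (2007) use annotators' rationales in a way similar to the EA-SVM. Generalization bounds have since been given for a shared rescaling of the relevant features (Poulis & Dasgupta, 2017), for per-example relevance weights (Visotsky et al., 2019), and for explanation constraints that hold in expectation (Pukdee et al., 2023). To our knowledge, none of this work determines the optimal error in terms of $R_V$. Sharoni and Sabato (2023) prove limits for one algorithm that uses training-time information, Privileged ERM. Gaps between proper and improper learning are known in multiclass and adversarially robust classification (Daniely & Shalev-Shwartz, 2014; Montasser et al., 2019). The gap here concerns ordinary binary error on data that are separable with a margin.

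## 2. Linear Classification from Explained Examples

A training example is a triple $z=(x,y,E)$, with $x\in\mathbb R^d$, $y\in\{-1,1\}$ and explanation $E\subseteq[d]$. We write $x_T$ for $x$ with the coordinates outside $T$ set to zero, so that $v=x_E$. We also write $t_+=\max(t,0)$ and $t_-=\max(-t,0)$.

We rescale so that $\gamma=1$ and write $r$ for $R_V$. The target is a vector $u$ with $\|u\|\le1$ such that, almost surely,
$$\|x\|\le R,\qquad \|v\|\le r,\qquad y\,u\cdot v\ge1. \tag{1}$$
Here $1\le r\le R\le\infty$, and $N=m/r^2$.

### 2.1 Perfect Explanations

In the ideal case that motivates the EA-SVM, all examples that satisfy an explanation receive the same score. Accordingly, we call an explanation *perfect* if $u\cdot x_T=u\cdot v$ for every $T\supseteq E$. The parallel constraint is the single case $T=[d]$. It is weaker, since it allows the contributions of masked features to cancel.

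### 2.2 Imperfect Explanations

We now allow slack in all these equalities. The explanations have *leak* at most $\kappa\in[0,1)$ if, almost surely,
$$|u\cdot x_T-u\cdot v|\le\kappa\qquad\text{for every }T\supseteq E. \tag{2}$$
The target then classifies the original examples with margin at least $1-\kappa$.

A *linear learner* knows $d,r,R,\kappa$ and receives $m$ independent triples. It outputs, possibly at random, a pair $(w,b)$. On a new $x$ it predicts $+1$ if $w\cdot x+b>0$ and $-1$ otherwise. We study
$$\mathcal L(m,r,R,\kappa)=\sup_d\ \inf_{\text{linear learners}}\ \sup_D\ \mathbb E[\text{test error}],$$
where $D$ ranges over the distributions that satisfy (1) and (2) for some target.

### 2.3 The Learner and Its Sparsity Parameter $k$

Each example defines a closed convex set
$$C_z=\Big\{w:\ y\,w\cdot v\ge1,\quad \sum_{j\notin E}(y\,w_jx_j)_-\le\kappa\Big\}.$$
It contains $u$, as we see by taking $T=E\cup\{j:yu_jx_j<0\}$ in (2). Fix integers $1\le k_0<k_1$ and put
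$$\Lambda=\sum_{k_0<k\le k_1}\frac1k\ \ge\ \ln\frac{k_1}{2k_0}.$$
The learner has three steps.

1. **Project.** Start at $w^1=0$, and let $w^{i+1}$ be the point of $C_{z_i}$ nearest to $w^i$. Draw $\bar w$ uniformly from $w^1,\dots,w^m$.
2. **Choose the sparsity.** Draw $k\in\{k_0+1,\dots,k_1\}$ with probability $1/(k\Lambda)$.
3. **Round.** Output the random vector $W^k(\bar w)$ defined next, with $b=0$.

The vector $W^k(w)$ has independent coordinates. If $w_j=0$, its $j$th coordinate is zero. Otherwise, draw a Poisson number $n_j$ with mean $kw_j^2$, add up $n_j$ independent exponential variables of mean 1, and divide by $w_j$. The result is zero or has the sign of $w_j$. Its mean is $kw_j$ and its variance is $2k$. The vector $W^k(w)$ is distributed as the sum of $k$ independent copies of $W^1(w)$.

The first step is the relaxation method (Motzkin & Schoenberg, 1954; Crammer et al., 2006). Sampling coordinates by their squared weights is also a known device (Clarkson et al., 2012). Our analysis depends on two additions, the random magnitudes and the harmonic distribution of $k$.

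## 3. A Formal Analysis

We first bound the error of this learner. We then give a general method for constructing hard distributions and apply it twice.

### 3.1 The Error of the Rounded Hyperplane

The random magnitudes ensure that nearby vectors have nearly the same rounding. This lets us compare them without any bound on $x$.

**Lemma 1 *Stability of rounding.*** For all $w,w'$ and every measurable set $\mathcal A$,
$$\sqrt{\mathbb P(W^k(w)\in\mathcal A)}\le\sqrt{\mathbb P(W^k(w')\in\mathcal A)}+\sqrt{2k}\,\|w-w'\|.$$

**Proof:** For each $j$, record $n_j$ and the $n_j$ exponentials after division by $w_j$. The rounding is a function of this record that does not depend on $w$. Let $P$ and $P'$ be the laws of the record under $w$ and $w'$. We compute the affinity $\int\sqrt{dP\,dP'}$, which is a product over coordinates.

Put $a=w_j$ and $a'=w'_j$. For one scaled exponential the affinity is $\omega=2\sqrt{aa'}/|a+a'|$ if $aa'>0$. Put $\omega=0$ otherwise. Summing over $n_j$ shows that coordinate $j$ has affinity
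$$\exp\Big(-\frac k2\big(a^2+a'^2-2|aa'|\omega\big)\Big).$$
If $aa'\le0$, the inner bracket is at most $(a-a')^2$. If $aa'>0$, it equals $(a-a')^2+2aa'(1-\omega)$. Since $1-\omega\le1-\omega^2=(a-a')^2/(a+a')^2$, this is at most $2(a-a')^2$.

The total affinity is therefore at least $1-k\|w-w'\|^2$, which gives $\int(\sqrt{dP}-\sqrt{dP'})^2\le2k\|w-w'\|^2$. The triangle inequality in $L^2$, restricted to the event in question, completes the proof. □

For any single $k$, the masked features can cause a substantial error. The next lemma shows that they cannot do so at many scales.

We use the Sparre Andersen–Spitzer identity (Feller, 1971, Section XII.7). If $X_k$ is a random walk started at zero and $\tau=\min\{k\ge1:X_k>0\}$, then
$$\sum_{n\ge0}\mathbb P(\tau>n)\,t^n=\exp\sum_{k\ge1}\frac{t^k}k\,\mathbb P(X_k\le0),\qquad 0\le t<1.$$
Letting $t\uparrow1$ gives $\ln\mathbb E\tau=\sum_k\mathbb P(X_k\le0)/k$.

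**Lemma 2 *Total error over all scales.*** Let $w\in C_z$, $\|v\|\le r$ and $0<\eta<1-\kappa$. Then
$$\sum_{k>k_0}\frac1k\,\mathbb P\big(y\,W^k(w)\cdot x\le0\big)\ \le\ \Psi:=\ln\frac{1-\eta}{1-\eta-\kappa}+\frac{2r^2}{\eta^2k_0}.$$

**Proof:** Write $W=W^k(w)$. We have $yW\cdot x\ge V_k-Z_k$, where
$$V_k=yW\cdot v,\qquad Z_k=\sum_{j\notin E}(yW_jx_j)_-.$$
So $yW\cdot x\le0$ implies that $V_k<(1-\eta)k$ or $Z_k\ge(1-\eta)k$.

The variable $V_k$ has mean at least $k$ and variance at most $2kr^2$. By Chebyshev's inequality, the first event has probability at most $2r^2/(\eta^2k)$. Since $\sum_{k>k_0}k^{-2}\le1/k_0$, these events contribute at most the second term of $\Psi$.

Rounding never reverses a sign. Hence $Z_k$ is distributed as a sum of $k$ independent copies of a nonnegative variable with mean at most $\kappa$. We may therefore regard $X_k=(1-\eta)k-Z_k$ as a random walk. Its steps are at most $1-\eta$ and have mean at least $1-\eta-\kappa$. By Wald's identity,
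$$(1-\eta-\kappa)\,\mathbb E\min(\tau,n)\le\mathbb E X_{\min(\tau,n)}\le1-\eta.$$
Let $n\to\infty$ and apply the identity above. This bounds the contribution of the second events by the first term of $\Psi$. □

**Theorem 1 *Error bound for the rounded hyperplane.*** Under (1) and (2), for every $0<\eta<1-\kappa$, the learner of Section 2.3 has expected error at most
$$\frac1\Lambda\Big(\sqrt\Psi+\sqrt{2k_1/m}\Big)^2.$$

**Proof:** Since $u\in C_{z_i}$, projection gives
$$\|w^{i+1}-u\|^2\le\|w^i-u\|^2-\operatorname{dist}(w^i,C_{z_i})^2.$$
The squared distances therefore sum to at most 1. As $w^i$ is independent of $z_i$, a fresh example $z$ satisfies
$$\mathbb E\operatorname{dist}(\bar w,C_z)^2\le1/m. \tag{3}$$
Let $w'$ be the point of $C_z$ nearest to $\bar w$. It does not depend on $k$. Apply Lemma 1 to $\bar w$, $w'$ and $\mathcal A=\{W:yW\cdot x\le0\}$. Then take $L^2$ norms over $(\bar w,z,k)$ and use the triangle inequality. By Lemma 2, the first term on the right has norm at most $\sqrt{\Psi/\Lambda}$. By (3) and $\mathbb Ek\le k_1/\Lambda$, the second has norm at most $\sqrt{2k_1/(m\Lambda)}$. □

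### 3.2 Hiding the Irrelevant Features

For the lower bounds we start with random data on which no hyperplane does well. Each example contains a few very large entries, which we call *spikes*. We draw a finite population, and only then choose a target that ignores every feature on which a spike occurred. The population becomes separable, but its unseen members still look like fresh random data. Hiding part of a finite support from a proper learner is an idea also used by Daniely and Shalev-Shwartz (2014).

A *source* is a random triple $(\xi,E,F)$, where $\xi\in\mathbb R^n$ and $E,F\subseteq[n]$ are disjoint. The set $F$ holds the spikes. Given $0<\delta<1/2$, $1\le A\le\rho\le\infty$ and $\ell,q,\varepsilon\ge0$, we require three properties.

**(a)** Almost surely,
$$\|\xi_E\|^2\le A^2n,\quad \|\xi\|^2\le\rho^2n,\quad \sum_{j\in E}\xi_j\ge(1-\delta)n,\quad \sum_{j\notin E\cup F}|\xi_j|\le\ell n,\quad |F|\le\frac{\delta^2n}{2A^2}.$$

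**(b)** $\mathbb E|F|\le qn$.

**(c)** If $y$ is an independent fair sign, every hyperplane has error at least $\varepsilon$ on $(y\xi,y)$.

The *trivial triple* $(\mathbf 1,[n],\emptyset)$ always satisfies (a). The error of $(w,b)$ in (c) is
$$\tfrac12\mathbb P(w\cdot\xi\le-b)+\tfrac12\mathbb P(w\cdot\xi<b)\ \ge\ \tfrac12\mathbb P(w\cdot\xi\le0). \tag{4}$$

**Lemma 3 *From sources to lower bounds.*** Suppose a source satisfies (a)–(c), and a positive integer $B$ satisfies
$$A\sqrt B\le(1-2\delta)r,\qquad \rho\sqrt B\le(1-2\delta)R,\qquad mq\le\frac{\delta^4B}{2A^2}.$$
If also $\ell\le(1-2\delta)\kappa$, then $\mathcal L(m,r,R,\kappa)\ge(1-\delta)^2\varepsilon$.

**Proof:** Take $B$ blocks of $n$ features. For each block, make $M=\lceil m/(\delta B)\rceil$ independent draws from the source, and let $H$ be the union of their spike sets. If $|H|>\delta^2n/A^2$, replace all draws of that block by the trivial triple and put $H=\emptyset$. In each block let $u$ equal $0$ on $H$ and $(Bn)^{-1/2}$ elsewhere. Then $\|u\|\le1$.

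The distribution $D$ selects one of the $BM$ draws uniformly, together with a fair sign $y$. It uses the explanation $E$ of that draw and sets
$$x=\frac{y\sqrt{B/n}}{1-2\delta}\,\xi$$
in the draw's block, with zeros elsewhere.

The two radius conditions in (1) follow from (a). By Cauchy–Schwarz,
$$y\,u\cdot v\ge\frac{(1-\delta)n-\sqrt{|H|}\,\|\xi_E\|}{(1-2\delta)n}\ge1.$$
Since $F\subseteq H$, we have $\sum_{j\notin E}|u_jx_j|\le\ell/(1-2\delta)\le\kappa$. Thus every realization of $D$ satisfies (1) and (2).

Now fix a learner and consider the draw selected for the test example. With probability at least $1-\delta$, no training example selects this draw. Given the selected indices, consider the other $M-1$ draws of its block. By Markov's inequality, their spikes cover more than $\delta^2n/(2A^2)$ features with probability at most $2A^2(M-1)q/\delta^2\le\delta$.

So with probability at least $(1-\delta)^2$, the test draw is unseen and the other spikes cover at most $\delta^2n/(2A^2)$ features. This event does not depend on the value of the test draw. When it occurs, (a) ensures that the block is not replaced, whatever that value is. The learner's hyperplane is then independent of the test draw and its sign, and by (c) it errs with probability at least $\varepsilon$. Some realization of $D$ therefore has expected error at least $(1-\delta)^2\varepsilon$. □

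### 3.3 The Exact Rate with Imperfect Explanations

We need features that no choice of weights can improve. Stable laws provide them, through the closure under linear combinations that is used in sketching (Indyk, 2006).

We use the following standard facts (Sato, 1999). For $p=1+\alpha\in(1,2)$, there is a random variable $S$ with mean zero, a continuous distribution function, and
$$\mathbb Ee^{\lambda S}=e^{\lambda^p}\qquad(\lambda\ge0).$$
It is the value at time 1 of a Lévy process whose jumps are all downward. Jumps of size greater than $g$ occur at rate
$$\nu(g)=\frac{\alpha\,g^{-p}}{\Gamma(1-\alpha)}.$$
If $J_g$ is the total size of these jumps, then $J_g$ and $S+J_g$ are independent, and
$$\mathbb P(J_g>0)=1-e^{-\nu(g)},\qquad \mathbb EJ_g=\frac{p\,g^{-\alpha}}{\Gamma(1-\alpha)}.$$

The variable $e^S$ has mean $e$ and variance $e^{2^p}-e^2$, so $e^S\to e$ in $L^2$ as $\alpha\to0$. It follows that $S\to1$ in probability. Also $S_+\to1$ in $L^2$, because $S_+$ is a 1-Lipschitz function of $e^S$. Thus $S$ is usually close to 1, although its mean is zero.

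**Lemma 4 *Hyperplanes on stable features.*** Fix $0<\delta<1$, and let the coordinates of $\xi$ be independent copies of $S$. As $\alpha\to0$, every hyperplane has error at least $(1-o(1))\alpha/(1+\delta)$ on $(y\xi,y)$. This holds uniformly over hyperplanes and dimensions.

**Proof:** Let $G$ be the distribution function of $S$. For $|t|\le1$ put $g=1+\delta-t$, which lies in $[\delta,2+\delta]$. One jump larger than $g$ suffices to bring $1+\delta$ below $t$. Hence, uniformly in $t$,
$$G(t)\ge\mathbb P(J_g>0)\,\mathbb P(S+J_g\le1+\delta)\ge(1-o(1))\frac{\alpha}{1+\delta-t}.$$
Here we used $\mathbb P(S+J_g\le1+\delta)\ge\mathbb P(S\le1+\delta)-\mathbb P(J_g>0)\to1$. It follows that, for every real $t$,
$$\tfrac12\big(G(t)+G(-t)\big)\ge(1-o(1))\frac\alpha{1+\delta}. \tag{5}$$
For $|t|\le1$ this is the convexity of $g\mapsto1/g$. For $|t|>1$ the left side is at least $G(1)/2\ge(1-o(1))\alpha/(2\delta)$, and $2\delta\le1+\delta$.

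Separate the positive and negative weights of $w$. The Laplace transform shows that $w\cdot\xi$ is distributed as $aS-a'S'$, where $a,a'\ge0$ and $S'$ is an independent copy of $S$. The event $S'\ge0$ has probability $1-o(1)$. If $a>0$, the error in (4) is at least
$$\mathbb P(S'\ge0)\cdot\tfrac12\big(G(-b/a)+G(b/a)\big),$$
and (5) applies. If $a=0$, it is at least $\mathbb P(S'\ge0)/2$. □

**Theorem 2 *Exact error of linear learners with imperfect explanations.*** Fix $0<\kappa<1$ and $r_0>1$. As $N=m/r^2\to\infty$, uniformly over $r\ge r_0$,
$$\mathcal L(m,r,\infty,\kappa)=(1+o(1))\,\frac{\ln\frac1{1-\kappa}}{\ln N}.$$
The lower bound holds even for finitely supported distributions whose target also satisfies $u\cdot x=u\cdot v$ on every example.

**Proof:** *Upper bound.* Apply Theorem 1 with fixed $\eta$, $k_0=\lceil r^2\ln N\rceil$ and $k_1=\lfloor m/\ln N\rfloor$. Then
$$\Lambda\ge(1-o(1))\ln N,\qquad \frac{k_1}m\to0,\qquad \Psi\to\ln\frac{1-\eta}{1-\eta-\kappa}.$$
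Now let $\eta\to0$.

*Lower bound.* Fix $\delta>0$ so small that $1+\delta<(1-2\delta)r_0$ and $\kappa':=(1-2\delta)\kappa-\delta>0$. Put
$$\alpha=\frac{\ln\frac1{1-\kappa'}}{\ln N},\qquad\text{so that}\qquad N^{-\alpha}=1-\kappa'.$$
Let $\xi_1,\dots,\xi_n$ be independent copies of $S$. Let $F$ be the set of coordinates that have a jump larger than $N$, and let $E=\{j\notin F:\xi_j>0\}$. Each coordinate is a spike with probability $q_0\le\nu(N)\le\alpha/N$.

As $N\to\infty$, we have $S_+\mathbb 1\{J_N=0\}\to1$ in $L^2$. By independence and $\mathbb ES=0$,
$$\mathbb E\big[S\,\mathbb 1\{J_N=0\}\big]=(1-q_0)\,\mathbb E[S+J_N]=(1-q_0)\,\mathbb EJ_N\to1-\kappa'.$$
Subtracting gives $\mathbb E[S_-\mathbb 1\{J_N=0\}]\to\kappa'$.

Take $A=1+\delta$, $\rho=\infty$ and $\ell=\kappa'+\delta$. For large $N$, the four nontrivial inequalities in (a) hold strictly in expectation. By the law of large numbers, we can choose $n$ so that they hold together with probability at least $1-\alpha^2$. Condition on this event. The resulting source satisfies (b) with $q=2\alpha/N$. By Lemma 4 it satisfies (c) with $\varepsilon=(1-o(1))\alpha/(1+\delta)$, since conditioning lowers any probability by at most $\alpha^2$.

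Let $B=\lfloor r^2/r_0^2\rfloor\ge r^2/(2r_0^2)$. Then $A\sqrt B<(1-2\delta)r$ and $mq\le4\alpha r_0^2B$. Since $\alpha\to0$, Lemma 3 applies for large $N$ and gives
$$\mathcal L\ge(1-o(1))\,\frac{(1-\delta)^2}{1+\delta}\cdot\frac{\ln\frac1{1-\kappa'}}{\ln N}.$$
Now let $\delta\to0$.

*Parallel constraints.* Append one more independent copy $\xi_0$ of $S$ to the source, and include $|\xi_0|\ge1/n$ in the conditioning event. For large $n$ this event still has probability at least $1-\alpha^2$. By Lemma 4, property (c) holds for the extended vector.

In the proof of Lemma 3, give each of the $BM$ draws a private masked feature. Its value is $yK\xi_0$ on that draw, where $K$ is a large constant. It is zero on all other draws, and is always zero if the draw was replaced. Choose its target weight to cancel the old value of $u\cdot(x-v)$. This weight does not depend on $y$ and has magnitude at most $n/K$.

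Now $u\cdot x=u\cdot v$. The old masked terms $yu_jx_j$ are nonpositive with total at least $-\kappa$, and the new term is minus their total. All partial sums therefore lie in $[-\kappa,\kappa]$, so (2) still holds.

Finally, divide $u$ by $\sqrt{1+BMn^2/K^2}$ and multiply all examples by the same number. This restores $\|u\|\le1$ and leaves the scores unchanged. The inequality $\|v\|<r$ had room to spare, so it survives for large $K$. The independence argument of Lemma 3 is unaffected. □

### 3.4 Bounded Radius and Small Leak

We next let $R$ be finite and let $\kappa$ be as small as we like. Define
$$s=\kappa\sqrt N,\qquad \phi=\frac{\kappa}{\ln(1+s)},$$
with $\phi=1/\sqrt N$ when $\kappa=0$. Since $s/(1+s)\le\ln(1+s)\le s$,
$$\frac1{\sqrt N}\le\phi\le\frac{1+s}{\sqrt N}. \tag{6}$$

**Theorem 3 *Optimal order of the error of linear learners.*** There are absolute constants $c,C>0$ such that, whenever $0\le\kappa\le1/2$, $r\ge4$, $20r\le R\le\infty$ and $m\ge r^2$,
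$$c\min\{R^2/m,\ \phi\}\ \le\ \mathcal L(m,r,R,\kappa)\ \le\ C\min\{R^2/m,\ \phi\}.$$

**Proof:** *Upper bound.* The original examples have margin at least $1/2$. The Perceptron therefore makes at most $4R^2$ updates (Novikoff, 1962), and a uniformly chosen iterate has expected error at most $4R^2/m$.

For the other term, apply Theorem 1 with
$$\eta=\tfrac14,\qquad k_0=\Big\lceil\frac{r^2\sqrt N}{1+s}\Big\rceil,\qquad k_1=\lceil4(1+s)\rceil\,k_0.$$
The quantity rounded to obtain $k_0$ exceeds 1, so $k_1\le10r^2\sqrt N$. We get
$$\Psi\le4\kappa+\frac{32(1+s)}{\sqrt N},\qquad \frac{k_1}m\le\frac{10}{\sqrt N},\qquad \Lambda\ge\ln(2+2s).$$
The error is thus $O\big((1+s)/(\sqrt N\ln(2+2s))\big)$. This is $O(\phi)$, by (6) when $s\le1$ and directly when $s>1$.

*The source.* Put
$$h=\min\Big\{\frac{R^2}{2r^2},\ 200(1+s)\sqrt N\Big\},\qquad \beta=\max\Big\{\frac1h,\ \frac{\kappa}{100\ln(e+\kappa h)}\Big\}.$$
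Then $h\ge200$ and $\beta\le1/200$. We mix two types of triple, one for each of the dangers described in the introduction.

- **Type I**, with probability $1-\beta$. Let $\zeta_j=\pm\min(\beta/U_j,h)$, with independent fair signs and independent $U_j$ uniform on $(0,1)$. Put $\xi=\mathbf 1+\zeta$, $E=\{j:|\zeta_j|\le1/\beta\}$ and $F=\emptyset$.
- **Type II**, with probability $\beta$. Put each coordinate in $F$ independently with probability $1/h$, and draw one fair sign $\sigma$. Put $\xi=\mathbf 1+2h\sigma\mathbf 1_F$ and $E=[n]\setminus F$.

*Property (a).* Take $\delta=1/4$, $A=2$, $\rho^2=5h$ and $\ell=\kappa/2$. In Type I, $\mathbb P(|\zeta_j|>t)=\min(1,\beta/t)$ for $0<t<h$. Hence
$$\mathbb E[\xi_j^2\mathbb 1\{j\in E\}]\le3,\qquad \mathbb E\xi_j^2\le1+2\beta h,\qquad \mathbb E[\xi_j\mathbb 1\{j\in E\}]\ge1-\beta^2.$$
If $\beta=1/h$, nothing is masked. Otherwise $\kappa>0$, and
$$\mathbb E\big[|\xi_j|\mathbb 1\{j\notin E\}\big]=\beta\ln(e\beta h)\le\beta\ln(e+\kappa h)=\kappa/100.$$
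In Type II, $\xi$ equals 1 on $E$, and only spikes are masked. The spike probability is $1/h<1/128=\delta^2/(2A^2)$, and $\mathbb E[\xi_j^2\mid\sigma]\le4h+5<5h$. By the law of large numbers, (a) holds for both types with probability tending to 1 as $n\to\infty$.

*Property (c).* We claim that $\mathbb P(w\cdot\xi\le0)\ge\beta/256$ for every $w$. The vector $\xi-\mathbf 1$ is symmetric, so the claim is clear if $\sum_jw_j\le0$. Otherwise, rescale so that $\sum_jw_j=1$. Call $j$ *heavy* if $|w_j|>1/h$, and *light* otherwise.

Suppose first that $\sum_{j\text{ heavy}}|w_j|\ge1/4$. In Type I, some $j$ has $|w_j\zeta_j|>1$ with probability at least $1-e^{-\beta/4}\ge\beta/8$. Condition on the magnitudes and choose such a $j$. With probability at least $1/4$, its term in $w\cdot\zeta$ is negative and the remaining terms have nonpositive sum. Then $w\cdot\xi<0$. The overall probability is at least $(1-\beta)\beta/32$.

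Suppose instead that $\sum_{j\text{ heavy}}|w_j|<1/4$. There are fewer than $h/4$ heavy coordinates, so in Type II the set $F$ misses all of them with probability at least $3/4$. Independently of this event, the variable
$$Y=h\sum_{j\in F,\ j\text{ light}}w_j$$
is a sum of independent terms, each within 1 of its mean. Its mean $\mu$ is at least $3/4$. If its variance is $V$, then $\mathbb E(Y-\mu)^4\le3V^2+V$, and so
$$\mathbb EY^4\le8(\mu^4+3V^2+V)\le24(\mu^2+V)^2.$$
The Paley–Zygmund inequality gives
$$\mathbb P(|Y|>\tfrac12)\ge\mathbb P(Y^2>\tfrac12\mathbb EY^2)\ge\frac{(\mathbb EY^2)^2}{4\,\mathbb EY^4}\ge\frac1{96}.$$
When both events occur, $w\cdot\xi=1+2\sigma Y$ is negative for one of the two signs. The overall probability is at least $\beta\cdot\frac34\cdot\frac1{96}\cdot\frac12=\beta/256$. This proves the claim. By (4), every hyperplane has error at least $\beta/512$.

*Applying Lemma 3.* Choose $n$ so that (a) fails with probability at most $\beta/1024$, and condition on (a). Use the conditioned source with probability
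$$\theta=\min\{1,\ 2^{-17}h/(\beta N)\},$$
and use the trivial triple otherwise. This gives a source with $q=2\theta\beta/h$ and $\varepsilon=\theta\beta/1024$.

Let $B=\lfloor r^2/16\rfloor\ge r^2/32$. Then
$$A\sqrt B\le r/2,\qquad \rho\sqrt B\le R/2,\qquad mq\le2^{-16}r^2\le\frac{\delta^4B}{2A^2}.$$
By Lemma 3, $\mathcal L$ is at least an absolute constant times $\min\{\beta,h/N\}$.

By (6), $h/N\ge\min\{R^2/(2m),\phi\}$. If $s\le1$, then $\beta\ge1/(400\sqrt N)\ge\phi/800$. If $s>1$, then $e+\kappa h\le256(1+s)^2\le(1+s)^{10}$, so $\beta\ge\phi/1000$. □

## 4. Consequences for Explanation-Augmented Learning

**Question 1: Can Parallel Constraints Deliver the Predicted Bound?**

They cannot in the worst case. On the distributions of Theorem 2, the target is feasible for the EA-SVM with hard constraints, so the solution has margin at least 1 on the training set. For fixed $r$, Theorem 3 of Sun and DeJong (2005) would give expected error $O(\log^2m/m)$, whereas the error can be $\Omega(1/\log m)$. That theorem therefore does not hold as stated. Its shattering argument needs the parallel constraint at every point, while training enforces it only on the sample. Our lower bound shows that no other objective or constraint can recover the bound, as long as the output is a hyperplane.

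**Question 2: When Do Explanations Improve on Labels Alone?**

Labels alone give error $O(R^2/m)$. In the range of Theorem 3, perfect explanations improve this order only until $m$ reaches order $R^4/r^2$. With a fixed leak $0<\kappa\le1/2$, the improvement ends at order $R^2\ln(R/r)$. This gives a precise form to the prediction of Sun and DeJong that explanations matter most when $R_V/R$ is small.

**Question 3: What Does Better Knowledge Buy?**

They also predict that the benefit grows gradually with the quality of the knowledge. For unrestricted $R$, Theorem 2 identifies the dependence: the error is asymptotically proportional to $\ln\frac1{1-\kappa}$. No fixed positive leak permits a polynomial rate. By Theorem 3, the order $N^{-1/2}$ of perfect explanations is attained exactly when $\kappa=O(N^{-1/2})$.

**Question 4: Is Linearity the Obstacle?**

It is. Instead of drawing one rounded hyperplane, let all of them vote. Given $\bar w$, predict $+1$ when $W^k(\bar w)\cdot x>0$ has probability greater than $1/2$ over the choice of $k$ and the rounding.

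**Corollary 4 *Error of the vote.*** For each $0\le\kappa<1$, under (1) and (2), there is a choice of $k_0,k_1$ for which the vote has expected error at most $C_\kappa/N$. The constant $C_\kappa$ depends only on $\kappa$.

**Proof:** Take $\eta=(1-\kappa)/2$ and $k_0=\lceil r^2\rceil$. Then $\Psi$ is bounded in terms of $\kappa$, so some $k_1=O_\kappa(r^2)$ gives $\Psi/\Lambda\le1/8$. If the vote errs on $z$, then $yW^k(\bar w)\cdot x\le0$ with probability at least $1/2$. Apply Lemmas 1 and 2 as in Theorem 1, taking $L^2$ norms over $k$ alone. This gives
$$\sqrt{1/2}\le\sqrt{1/8}+\sqrt{2k_1}\operatorname{dist}(\bar w,C_z).$$
Hence $\operatorname{dist}(\bar w,C_z)^2\ge1/(16k_1)$. By (3) and Markov's inequality, this has probability at most $16k_1/m$. □

In the setting of Theorem 2, the vote reaches error $\varepsilon$ with $O_\kappa(r^2/\varepsilon)$ examples. As $\varepsilon\to0$, the best linear learner needs
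$$r^2\,(1-\kappa)^{-(1+o(1))/\varepsilon}$$
examples.

## 5. Conclusion

Explanations with leak below 1 allow a hyperplane to be learned with no bound on the radius of the data. For a fixed positive leak, however, the worst-case error falls only as $1/\ln N$. A random walk identity gives the upper bound, stable laws give the lower bound, and the two agree in the leading constant.

The lower bounds use high-dimensional, heavy-tailed features and concern hyperplanes in the space where the masks act. They do not cover nonlinear kernels on that space, and they do not conflict with the empirical gains reported by Sun and DeJong (2005). Their character recognition experiments use a cubic kernel. The optimal error for polynomial classifiers of a fixed degree greater than one is left open here.
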